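# Silent Players Still Help: the Optimal Trade-off between Messages and Speed-up in a Network of Bandits with a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ players, activated at random according to a distribution $P$, who look for an $\epsilon$-optimal arm among $K$ with failure probability $\delta$. They share a clock and a broadcast channel, so a player can be informative by staying silent. For every known $P$, we determine up to universal constants the number of steps needed when $B$ messages are allowed in expectation. We assume $\epsilon\le1/8$, $\delta\le1/4$, $N\log_2K\le K\ln(1/\delta)/\epsilon^2$, and that $B$ exceeds a universal constant. The lower bound allows messages of any length and counts only the players who ever speak. The matching algorithm sends only arm indices. In particular, $O(1+N\delta^{K/N})$ expected messages achieve the order of the centralized sample complexity, even when $P$ is unknown. For uniform $P$, this is tight up to constants in the factor and in the exponent. When $\delta\ge K^{-1/2}$ and $N\ln N\le K$, a single message is enough.

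**Keywords:** distributed algorithm, multi-armed bandits, best arm identification, communication complexity, censoring.

## 1 Introduction

### 1.1 Motivation

Féraud [1] proposed to run best arm identification on the edge servers of a mobile network. A server, called a player, can try an arm only when one of its users shows up. Whatever it transmits loads the core network and can be intercepted. How much must the players say in order to learn as fast as if they pooled their data?

The answer stated in [1] is $2N(K-1)\lceil\log_2K\rceil$ bits. The argument is that a player who says nothing about an arm contributes nothing about it. This premise fails when the players know the time. If they agree to speak only about surprising observations, then every quiet player has contributed evidence.

We measure what this evidence is worth. The resulting cost behaves in the opposite way to the bound of [1]: for fixed $N$, more arms or a higher confidence make the full speed-up *cheaper*.

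### 1.2 Related works

A single player needs of order $K\ln(1/\delta)/\epsilon^2$ samples [2], and Median Elimination attains this order [3]. Hillel et al. [4] and Tao et al. [5] studied collaborating players with few communication rounds.

For randomly drawn players, the voting algorithms of [1] and of Féraud, Alami and Laroche [6] use of order $K$ messages per voter. Wang et al. [7] handle arbitrary activations with $\tilde O(NK)$ exchanges. For synchronous players and an instance-dependent criterion, Karpov and Zhang [8] obtain a speed-up $\Omega(N/\log^2K)$ with $O(N\log^2K)$ words. They also give a lower bound linear in the speed-up, by counting the players involved in communication. That count does not apply when silence is informative. For regret, Wang et al. [9] prove an $\Omega(N)$ bound, in a model that also charges for each reception.

The use of silence is classical in communication complexity [10] and in distributed detection. Censoring sensors report only extreme observations [11, 12]. With ordered transmissions, the most informative sensor speaks first [13], and one transmission can give a consistent binary test [14]. Closest to our work, Amiraz, Krauthgamer and Nadler [15] use thresholds to recover a sparse Gaussian mean. They show that additional machines can reduce communication, and leave the optimality of their trade-off open. In their problem the null mean is known and each machine observes every coordinate. Here all means are unknown, sampling is adaptive, and the players have unequal random amounts of data.

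We borrow censoring and ordering from these works, the knockout tournament from [16, 17], and the idea of verifying a candidate from [18]. The lower bound uses the instances of [2] and the product structure of transcripts, as in [19].

### 1.3 Our contribution

Let $\Lambda=K\ln(1/\delta)$, and let $\pi_j$ be the total probability of the $j$ most active players. Suppose that $P$ is known, that Assumptions 1–3 below hold (common means, a common clock, and the parameter range of the abstract), and that $B$ exceeds a universal constant. Theorem 3 shows that the optimal number of steps with $B$ expected messages is, up to universal constants,

$$\min_{1\le j\le N}\ \frac1{\pi_j\,\epsilon^2}\left(\Lambda+j\,\frac{\ln^2\big(1+\sqrt{\Lambda/B}\big)}{\ln(1+j/B)}\right).$$

Section 2 proves the lower bound. Its main tool limits the information provided by a player who rarely speaks. Section 3 gives Censored Knockout, which is optimal when $B\ge\Lambda$. Section 4 extends it to smaller budgets. Section 5 derives the cost of the full speed-up.

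## 2 Problem setting

There are $N$ players, $K$ arms and a server. The players are numbered so that $P(1)\ge\dots\ge P(N)$, and $\pi_j=P(1)+\dots+P(j)$.

> **Algorithm 1: the protocol.** At each step $t=1,2,\dots$:
> 1. A player $n\sim P$ is drawn independently of the past, and reads the server's messages.
> 2. It plays an arm and receives a reward. Both are private.
> 3. It may send upward messages to the server.
> 4. The server may broadcast, or stop and output an arm.

**Assumption 1 (common means).** Rewards are independent and lie in $[0,1]$. Arm $k$ has the same mean $\mu_k$ for all players.

**Assumption 2 (common clock).** The server and the players know the step number $t$.

We write
$$\lambda=\ln(1/\delta),\qquad \Lambda=K\lambda,\qquad t^*=\Lambda/\epsilon^2 .$$

**Assumption 3 (parameter range).** $K\ge2$, $0<\epsilon\le1/8$, $0<\delta\le1/4$, and $N\log_2K\le t^*$.

Assumption 2 is our addition to the setting of [1], whose algorithms use no clock. The last condition of Assumption 3 says that an average player is drawn at least $\log_2K$ times in $t^*$ steps.

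**Definition 1.** An algorithm is *correct* if, on every instance, it stops and outputs an arm of mean at least $\max_k\mu_k-\epsilon$ with probability at least $1-\delta$. Its stopping time is denoted by $\tau$.

**Definition 2.** $T^*(P,B)$ is the infimum of the worst-case value of $\mathbb E\tau$ over correct algorithms that send at most $B$ upward messages in expectation on every instance. The algorithm may depend on $P$.

In our algorithms the server only relays each upward message, so there are as many broadcasts as upward messages. The symbols $\lesssim$ and $\asymp$ hide universal constants. For $B>0$, let
$$L=\ln\big(1+\sqrt{\Lambda/B}\big),\quad h=\frac L\epsilon,\quad \Psi(j)=t^*+\frac{j\,h^2}{\ln(1+j/B)},\quad \Phi(P,B)=\min_{1\le j\le N}\frac{\Psi(j)}{\pi_j}.$$
Since $Le^{L/2}\le e^L-1$ and $\ln(1+x)\ge x/(1+x)$,
$$BL^2e^L\le\Lambda,\qquad \frac j{\ln(1+j/B)}\le j+B.\tag{1}$$

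We use Hoeffding's inequality and two Chernoff bounds for a binomial variable $X$: $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$, and $\Pr(X\ge r)\le2^{-r}$ for $r\ge6\mathbb EX$. The divergence between Bernoulli laws is written $\mathrm{kl}$.

We now turn to the lower bound. Let $\eta=4\epsilon\le1/2$. Under $\mathbb P_0$, all arms are Bernoulli with mean $1/2$. Under $\mathbb P_k$, the mean of arm $k$ is raised to $(1+\eta)/2$. For $w>0$, put $v_0=\min(w,w^2)/100$ and define the nondecreasing function
$$G(v)=e^{-w^2/(40v)}\ \text{ for }0<v\le v_0,\qquad G(v)=1\ \text{ for }v>v_0,\qquad G(0)=0.$$

**Lemma 1.** *A player makes $m$ pulls with a deterministic adaptive strategy. Let $A$ be an event determined by its rewards, and let $p=\mathbb P_0(A)$. Let $Y$ be the whole reward sequence on $A$, and a fixed symbol otherwise. Let $D_k=\mathrm{KL}(\mathbb P_0^Y\|\mathbb P_k^Y)$ and $v=\eta^2m$. Then, for every $w>0$,*
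$$\sum_kD_k\le4p\,w^2e^{3w}+400\,v\,G(v).$$

*Proof.* Code the rewards as $\pm1$. Let $S_k$ be their sum on arm $k$, and $m_k$ the number of pulls of that arm. The likelihood ratio of the reward sequence is $Z_k=e^{\ell_k}$, where
$$\ell_k=\operatorname{artanh}(\eta)\,S_k+\tfrac12m_k\ln(1-\eta^2).$$
We have $\operatorname{artanh}\eta\le1.1\eta$ and $-\frac12\ln(1-\eta^2)\le\eta^2$. By data processing,
$$\sum_kD_k\le-\sum_k\mathbb E_0\ell_k\le v.\tag{2}$$
This settles the cases $v=0$ and $v>v_0$. Assume $0<v\le v_0$, and set
$$W=\|\ell\|_2,\qquad Q=\mathbb E_0[\mathbf 1_AW^2e^{2W}].$$

Let $\varphi(x)=x-1-\ln x$ and $r_k=\mathbb E_0[Z_k\mid A^c]$. A likelihood ratio has mean one, so
$$D_k=\mathbb E_0[\mathbf 1_A\varphi(Z_k)]+(1-p)\varphi(r_k).$$
The first terms sum to at most $Q$, because $\varphi(e^\ell)\le\ell^2e^{|\ell|}$. The second terms are the information carried by silence. Put $Q_k=\mathbb E_0[\mathbf 1_A(Z_k-1)^2]$, so that $\sum_kQ_k\le Q$. By Cauchy–Schwarz,
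$$(1-p)^2(r_k-1)^2=\big(\mathbb E_0[\mathbf 1_A(Z_k-1)]\big)^2\le pQ_k .$$
If $p\le1/2$ and $Q\le1/8$, this gives $r_k\ge1/2$. The inequality $\varphi(r)\le(r-1)^2/r$ then yields $(1-p)\varphi(r_k)\le2Q_k$. Otherwise $2p+8Q\ge1$, and we use (2). In both cases,
$$\sum_kD_k\le(3+8v)Q+2vp.\tag{3}$$

The vector $S$ is a martingale in $\mathbb R^K$ with $m$ increments of norm one. For such a martingale, $\mathbb P_0(\|S\|_2\ge r)\le2e^{-r^2/(2m)}$ in every dimension [20, Theorem 3.5]. As $W\le1.1\eta\|S\|_2+v$, we get
$$\mathbb P_0(W\ge s)\le2e^{-s^2/(10v)}\quad\text{for }s\ge2v.$$
Let $\zeta=w^2/v\ge100\max(w,1)$. Splitting according to $iw<W\le(i+1)w$, and using $2(i+1)w\le i^2\zeta/25$,
$$Q\le pw^2e^{2w}+2w^2\sum_{i\ge1}(i+1)^2e^{-0.06\,i^2\zeta}\le pw^2e^{2w}+9w^2e^{-0.06\zeta}.$$
Finally, $3+8v\le3e^w\le3e^{\zeta/100}$ and $2v\le w^2$. So (3) is at most $4pw^2e^{3w}+27v\zeta e^{-\zeta/20}$. We conclude with $27\zeta e^{-\zeta/40}\le400$. ∎

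**Theorem 1.** *Under Assumptions 1–3, let $B>0$. Consider a correct algorithm in which, under $\mathbb P_0$, the expected number of players who ever send a message is at most $B$. Then $\mathbb E_0\tau\gtrsim\Phi(P,B)$. This holds even if messages have unbounded length, downward messages are unlimited, and all draws and random seeds are public.*

*Proof.* We may assume $\mathbb E_0\tau<\infty$. Let $T=\lceil8\mathbb E_0\tau\rceil\le9\mathbb E_0\tau$. We suppose $T\le c\,\Phi(P,B)$ and reach a contradiction for a small universal $c$. If the algorithm stops before step $T$, let the players continue silently on arm 1. Let $\Pi$ consist of the seeds, the draws, and the upward messages of the first $T$ steps with their dates.

*Information needed.* For all arms $k$ but at most one, the event $\{\tau\le T,\ \text{output}\ne k\}$ has probability at least $3/8$ under $\mathbb P_0$. It has probability at most $\delta$ under $\mathbb P_k$. Since $\delta\le1/4$, there is a universal $c_0>0$ such that
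$$\sum_k\mathrm{KL}(\mathbb P_0^\Pi\|\mathbb P_k^\Pi)\ge(K-1)\,\mathrm{kl}(3/8,\delta)\ge c_0\Lambda .$$

*Reduction to one player.* Fix the seeds and the draws. Let $m_n$ be the number of draws of player $n$, and $X_n$ its table of potential rewards. The tables are independent under each instance.

For each transcript $\xi$, the event $\{\Pi=\xi\}$ is a product $\prod_nA_n(\xi)$, where $A_n(\xi)$ is the set of tables with which player $n$ behaves as recorded in $\xi$. The conditional divergence for arm $k$ is therefore
$$\sum_n\mathbb E_0\ln\frac{\mathbb P_0(A_n(\Pi))}{\mathbb P_k(A_n(\Pi))}.$$
In the $n$-th term, condition also on the other tables. The sets $A_n(\xi)$ that occur are then the level sets of the map $X_n\mapsto\Pi$, so the term is the divergence between the two laws of this map. Player $n$ now follows a deterministic adaptive strategy, and its rewards determine $\Pi$. By induction on $t$, all tables with which it stays silent give the same transcript. Hence $\Pi$ is a function of the variable $Y$ of Lemma 1, with $A=\{n\text{ speaks}\}$.

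Summing over players and averaging gives
$$c_0\Lambda\le4Bw^2e^{3w}+400\eta^2\sum_n\mathbb E\big[m_nG(\eta^2m_n)\big].$$
Take $w=\sigma L$, where the constant $\sigma\in(0,1/3]$ satisfies $4\sigma^2\le c_0/2$. By (1), the first term is at most $c_0\Lambda/2$. It remains to show that the second is $\lesssim c\Lambda$.

*Fluctuations of the draws.* We have $\mathbb E[m_nG(\eta^2m_n)]=TP(n)\,\mathbb EG(\eta^2(1+m'))$, with $m'\sim\mathrm{Bin}(T-1,P(n))$. Let $s=1+\sqrt h$. Except with probability $2^{-s}$, we have $1+m'\le2\max(6TP(n),s)$. With $v_n=12\eta^2TP(n)$, the second term is thus at most a constant times
$$\sum_nv_nG(v_n)+\epsilon^2T\big(G(2\eta^2s)+2^{-s}\big).\tag{4}$$

By (1) and $N\le t^*$, we have $T\le c\Psi(N)\le c\,t^*(2+h^2)$. Since $w=\sigma\epsilon h$, we have $2\eta^2s\le v_0$ as soon as $h$ exceeds a constant, and then $G(2\eta^2s)=e^{-\sigma^2h^2/(1280s)}$. So $(2+h^2)(G(2\eta^2s)+2^{-s})$ is bounded by a universal constant. The last term of (4) is therefore $\lesssim c\Lambda$.

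*Sum over players.* For $v>0$, let $U(v)=\sum_{n:v_n\ge v}v_n$, and let $c'=192c$. If this sum has $j\ge1$ terms, then
$$jv\le U(v)=192\,\epsilon^2T\pi_j\le c'\Big(\Lambda+\frac{jL^2}{\ln(1+j/B)}\Big).$$
If $U(v)>2c'\Lambda$, it follows that $U(v)\le2c'jL^2/\ln(1+j/B)$, hence $\ln(1+j/B)\le2c'L^2/v$. By (1), $U(v)\le2c'(j+B)L^2\le2c'BL^2e^{2c'L^2/v}$. In all cases,
$$U(v)\le2c'\Lambda\big(1+e^{2c'L^2/v-L}\big).$$

Let $\bar w=\max(w,1)\le L+1$. As $L^2/v_0=100\bar w/\sigma^2$, we have $2c'L^2/v_0\le\bar w/2$ when $c$ is small. Then
$$U(v_0)\le6c'\Lambda,\qquad U(2^{-i-1}v_0)\le4c'\Lambda e^{2^i\bar w},\qquad G(2^{-i}v_0)=e^{-2.5\cdot2^i\bar w}.$$
Consequently
$$\sum_nv_nG(v_n)\le U(v_0)+\sum_{i\ge0}U(2^{-i-1}v_0)\,G(2^{-i}v_0)\le8c'\Lambda .$$
For $c$ small enough, this is the desired contradiction. ∎

## 3 Censored Knockout

### 3.1 Algorithm description

Both algorithms use a set of $M$ *working* players whose total probability $\pi>0$ is known. They need no other knowledge of $P$. In particular, the choice $M=N$, $\pi=1$ is always available. The other players never speak. Each reward $y$ is first replaced by a Bernoulli variable of mean $y$, so that all players face the same laws.

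Until Theorem 2 we assume $1\le B\le M$. Put $u=\ln(1+M/B)$, so that $\Psi(M)=t^*+Mh^2/u$. From $M\le t^*$ and concavity,
$$u\le2\ln\big(1+\sqrt{\Lambda/B}/\epsilon\big)\le2h,\qquad\text{hence}\qquad Mh\le2\Psi(M).\tag{5}$$
Let $\bar p=\min(1,\Lambda/M)$. When $B<\Lambda$,
$$L\ge\ln2,\qquad 1+\Lambda/B\le e^{2L},\qquad u\le\ln(2M/B)\le\ln(1/\bar p)+3L.\tag{6}$$

**Coins.** A toss of *$k$ against $k'$* uses one draw. With probability $1/2$, the player plays $k$, receives $y$, and declares heads with probability $(1+y)/2$. Otherwise it plays $k'$, receives $y$, and declares heads with probability $(1-y)/2$. The probability of heads, called the bias, is
$$\tfrac12+\tfrac14(\mu_k-\mu_{k'})\in[\tfrac14,\tfrac34].$$
We allow $k'$ to be a fictitious *null arm* of reward zero. The *score* of a series of tosses is its number of heads.

**Phases.** A *trial* is a randomized local procedure that uses $s$ draws. A *phase of size $R$* lasts $\lceil4(R+M)s/\pi\rceil$ steps. Each working player cuts its own draws in the phase into blocks of length $s$, and runs an independent trial on each block. Unfinished trials are discarded. Given the draws, the completed trials are independent and identically distributed.

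Censored Knockout receives $K'\ge2$ arms. Let $B'=\max(B,K'\lambda)$, $\beta=0.9$ and $u'=\ln(e+M/B')$. Define
$$H_r=\frac{\beta^r}\epsilon\sqrt{\frac{K'\lambda}{B'}},\quad \epsilon_r=\frac{\beta^r\epsilon}{18},\quad n_r=\Big\lceil\frac{18r\lambda}{(\epsilon_rH_r)^2}\Big\rceil,\quad m_r=\Big\lceil\frac{11(H_r+1)^2}{u'}+4(H_r+1)\Big\rceil .$$

> **Algorithm 2: Censored Knockout.** For $r=1,2,\dots$, until one arm remains:
> 1. Arrange the remaining arms into $d_r$ pairs in order of index. An unpaired arm survives.
> 2. Run a phase of size $R_r=\lceil8e^{u'}d_rn_r\rceil$. A trial picks a uniform pair $(k,k')$ and tosses $k$ against $k'$, $m_r$ times. It reports $k$ if the score is at least $m_r/2+H_r$, reports $k'$ if the score is at most $m_r/2-H_r$, and is silent otherwise.
> 3. A report is sent at the end of its trial, unless its pair already has $n_r$ reports.
> 4. In each pair, the arm with more reports survives. Ties are broken by index.

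### 3.2 Two tools

A working player is *frequent* if $P(n)\ge\pi/(2M)$.

**Lemma 2.** *In a phase of size $R$, the frequent players complete at least $R$ trials, except with probability $e^{-Rs/4}$. The expected total number of completed trials is at most $5(R+M)$.*

*Proof.* The frequent players have total probability at least $\pi/2$. By the Chernoff bound, they receive at least $(R+M)s$ draws except with the stated probability. At most $Ms$ of these lie in unfinished blocks. For the second claim, the working players receive at most $4(R+M)s+1$ draws in expectation. ∎

**Lemma 3.** *Let $f_\nu$ be the mass function of $S\sim\mathrm{Bin}(m,\nu)$. Let $H\ge0$ and $\alpha>0$, and let $\nu,\nu',\nu''$ lie in $[1/4,3/4]$.*

*(a) If $H+1\le m/4$, then $\Pr_\nu(S\ge m\nu+H)\ge\frac14e^{-11(H+1)^2/m}$.*

*(b) If $\nu'\le\nu-6\alpha$, $\nu\le\nu''\le\nu+\alpha$ and $y\ge m(\nu-2\alpha)+H$, then*
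$$f_{\nu'}(y)\le e^{-16H\alpha-8m\alpha^2}f_{\nu''}(y).$$

*Proof.* (a) Let $q$ be the probability in question, and $\tilde\nu=\nu+(H+1)/m\le1$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [21]. So the event has probability at least $1/2$ under $\tilde\nu$. By data processing,
$$\tfrac12\ln(1/q)-\ln2\le m\,\mathrm{kl}(\tilde\nu,\nu)\le\frac{m(\tilde\nu-\nu)^2}{\nu(1-\nu)}\le\frac{16(H+1)^2}{3m}.$$

(b) We have
$$\ln\frac{f_{\nu''}(y)}{f_{\nu'}(y)}=\int_{\nu'}^{\nu''}\frac{y-m\theta}{\theta(1-\theta)}\,d\theta,\qquad 4\le\frac1{\theta(1-\theta)}\le\frac{16}3 .$$
The part below $\nu-2\alpha$ has length at least $4\alpha$ and contributes at least $16H\alpha+32m\alpha^2$. The rest has length at most $3\alpha$ and contributes at least $-24m\alpha^2$. ∎

### 3.3 Analysis of the algorithm output

**Lemma 4.** *With probability at least $1-\delta/2$, Censored Knockout returns an arm within $\epsilon/2$ of the best input arm.*

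*Proof.* Consider a best remaining arm in round $r$. If it is unpaired, or if its opponent is within $\epsilon_r$ of it, the best mean falls by at most $\epsilon_r$. Suppose instead that its opponent is worse by $\Delta>\epsilon_r$.

By Lemma 3(a) at $\nu=1/2$ and monotonicity, a trial reports on this pair with probability at least $e^{-u'}/(4d_r)$. So $R_r$ trials produce at least $2n_r$ reports in expectation. The pair receives $n_r$ reports except with probability $e^{-R_r/4}+e^{-n_r/4}$.

For $\nu=\frac12+\frac\Delta4$ and $d\ge0$, we have $f_\nu(m_r/2+d)\ge e^{2\Delta d}f_\nu(m_r/2-d)$. Since $\epsilon_rH_r\le1$, a report names the better arm with probability at least
$$\tfrac12\big(1+\tanh(\epsilon_rH_r)\big)\ge\tfrac12+\tfrac13\epsilon_rH_r .$$
List the trials in order of completion, and extend the list to an infinite independent sequence. Its first $n_r$ reports on the pair are independent. By Hoeffding's inequality, the better arm has a strict majority of them except with probability $\delta^{4r}$.

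Round $r$ therefore fails with probability at most $3\delta^{4r}$. Finally, $\sum_{r\ge1}3\delta^{4r}\le\delta/2$ and $\sum_{r\ge1}\epsilon_r=\epsilon/2$. ∎

### 3.4 Analysis of the number of messages

**Lemma 5.** *Censored Knockout sends at most $\sum_rd_rn_r\lesssim B'$ messages.*

*Proof.* We have $d_r\le2^{1-r}K'$ and $n_r\lesssim rB'/(K'\beta^{4r})$. The series converges because $2\beta^4>1$. ∎

### 3.5 Analysis of the number of draws of players

**Lemma 6.** *Censored Knockout lasts $\lesssim\Psi(M)/\pi$ steps.*

*Proof.* The duration is $\lesssim\pi^{-1}\sum_r(R_r+M)m_r$. By Lemma 5, $\sum_rR_r\lesssim M+B'$. Also $m_r\lesssim H_r^2/u'+H_r+1$, and there are at most $2\log_2K$ rounds. Hence
$$\sum_r(R_r+M)m_r\lesssim(M+B')\big(H_0^2/u'+H_0+1\big)+M\log_2K .$$
Each of $B'$, $B'H_0^2$, $B'H_0$ and $M\log_2K$ is at most $t^*$. By (5), it remains to show that $H_0\lesssim h$ and $H_0^2/u'\lesssim h^2/u$.

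If $B\ge\Lambda$, then $B'=B$, $u'\ge u$ and $H_0\le\sqrt{\Lambda/B}/\epsilon\le h/\ln2$.

If $B<\Lambda$, then $H_0\le1/\epsilon\le h/\ln2$. Moreover $B'\le\Lambda$, so $u'\ge\max(1,\ln(1/\bar p))$, and (6) gives $u\le5Lu'$. Thus $H_0^2/u'\le5L/(\epsilon^2u)\lesssim h^2/u$. ∎

## 4 Extended Censored Knockout

### 4.1 Algorithm description

When $B<\Lambda$, a tournament on all arms sends too many messages. We first split the arms into groups and select a champion for each group with a single message, by a descending auction. When a higher confidence is needed, the players then check the champion and speak only to object.

For $B<\Lambda$, let $C_1$ be a large universal constant and set
$$\alpha=\frac\epsilon{112},\qquad \kappa=\min\big(K,\lceil\Lambda/B\rceil\big),\qquad g=\lceil K/\kappa\rceil,\qquad R=1760M,$$
$$a=\min\big(\kappa,\lceil\Lambda/M\rceil\big),\qquad b=6\max(1,\lambda/M),\qquad z=\lceil\min(\lambda,M)\rceil,$$
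$$m=\lceil C_1\Psi(M)/M\rceil,\qquad H=\sqrt{m\ln(1/\bar p)/44},\qquad \omega=\min(\lambda,L).$$
For a bias $\nu$, define a threshold and the probability of reaching it:
$$x(\nu)=m(\nu-\alpha)+H,\qquad p(\nu)=\Pr\big(\mathrm{Bin}(m,\nu)\ge x(\nu)\big).$$

Partition the arms into $g$ nonempty groups of size at most $\kappa$. Let $\mu_{\mathcal G}$ be the best mean in group $\mathcal G$. Note that $K\le g\kappa\le2K$, and that $\kappa\le e^{2L}$ by (6).

To *scout*, a player picks a uniform group $\mathcal G$ and a uniform subset of $\min(a,|\mathcal G|)$ of its arms. It then runs Median Elimination [3] on this subset. With probability at least $1-e^{-b}$, this returns an arm within $4\alpha$ of the best arm of the subset. It uses $O(ab/\epsilon^2)$ draws, padded to a fixed number, and none if $a=1$.

> **Algorithm 3: Extended Censored Knockout.** If $B\ge\Lambda$, run Algorithm 2 on all arms. Otherwise:
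> 1. **Sampling.** Run a silent phase of size $R$. A trial scouts an arm and tosses it $m$ times against the null arm.
> 2. **Auction.** Run windows $i=0,\dots,\lceil1/\alpha\rceil$, each of $\lceil10M\omega/\pi\rceil$ steps. The price in window $i$ is $m(1-i\alpha)$. For each group without a champion, the drawn player looks for its earliest completed trial in that group whose score reaches the price. If there is one, it sends the scouted arm, which becomes the champion. A group with no bid at the end takes its first arm as champion.
> 3. **Veto, only if $\lambda>L$.** Let $\nu_0=\frac12+13\alpha$, and run a phase of size $R$. A trial scouts an arm and tosses it $m$ times against the champion of its group. If the score is at least $x(\nu_0)$, the trial objects with probability $\min(1,\bar p/p(\nu_0))$. It then sends the scouted arm, unless the group already has $z$ objections. A group with $z$ objections is *vetoed*.
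> 4. **Final.** Keep all arms of the vetoed groups and the champions of the other groups. If one arm is kept, output it. Otherwise run Algorithm 2 on the kept arms.

**Remark 1.** Every message is an arm index, coded on $\lceil\log_2K\rceil$ bits. The schedule and the output depend only on the clock and the relayed messages. So every player can compute the output.

### 4.2 Analysis

**Lemma 7.** *Let $\rho=e^{-16H\alpha-8m\alpha^2}$ and $\nu\in[1/4,3/4]$. If $C_1$ is large enough, then:*

*(a) $\rho\le e^{-5L}$;*

*(b) $p(\nu)\ge\bar p/11$;*

*(c) if $\lambda>M$, then $\bar p=1$ and $p(\nu)\ge1-e^{-b}$.*

*Proof.* Recall that $m\ge C_1h^2/u$ and $m\ge C_1t^*/M\ge C_1$.

(a) If $u\le4L$, then $m\alpha^2\ge C_1L/(4\cdot112^2)$. If $u>4L$, then (6) gives $\ln(1/\bar p)\ge u/4$, so $H\alpha\ge L\sqrt{C_1/176}/112$.

(b) By (5), $\ln(1/\bar p)\le u\le4h^2/u\le4m/C_1$, so $H+1\le m/4$. Also $11(H+1)^2/m\le\ln(1/\bar p)+1$. Lemma 3(a) gives $p(\nu)\ge\bar p/(4e)$.

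(c) Here $H=0$. Hoeffding's inequality gives $1-p(\nu)\le e^{-2m\alpha^2}$, and $m\alpha^2\ge C_1\Lambda/(112^2M)\ge b$. ∎

A trial is *well aimed at $\mathcal G$* if it picks $\mathcal G$ and scouts an arm of mean at least $\mu_{\mathcal G}-4\alpha$. Given that it picks $\mathcal G$, this has probability at least $(1-e^{-b})a/\kappa\ge a/(2\kappa)$.

**Lemma 8.** *In step 1 or step 3, fix a group $\mathcal G$, a bias $\nu\in[1/4,3/4]$, and a property of trials. Suppose that a trial well aimed at $\mathcal G$ has the property with conditional probability at least $\min(p(\nu),\bar p)$. Then, except with probability $2\delta^5$, the frequent players complete at least $z$ trials that are well aimed at $\mathcal G$ and have the property.*

*Proof.* Call such a trial a success. By Lemma 2 and $Rm\ge1760\,t^*$, the frequent players complete $R$ trials except with probability $\delta^5$. We bound the probability that $R$ trials contain fewer than $z$ successes.

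Suppose $\lambda\le M$. Then $\kappa\ge\Lambda/M$, so $a\ge\max(1,\Lambda/M)$ and $a\bar p\ge\Lambda/M$. A trial succeeds with probability at least
$$\frac a{2g\kappa}\cdot\frac{\bar p}{11}\ge\frac\lambda{44M}.$$
The expected number of successes is at least $40\lambda$, while $z\le2\lambda$. The Chernoff bound gives $\delta^5$.

Suppose $\lambda>M$. Then $a=\kappa=K$, $g=1$ and $z=M\le R/2$. By Lemma 7(c), a trial fails with probability at most $2e^{-b}$. At least $R/2$ trials fail with probability at most $2^R(2e^{-b})^{R/2}\le e^{-bR/4}\le\delta^5$. ∎

Call an arm of $\mathcal G$ *poor* if its mean is at most $\mu_{\mathcal G}-28\alpha=\mu_{\mathcal G}-\epsilon/4$.

**Lemma 9.** *The champion of a given group is poor with probability at most $5e^{-3\omega}$.*

*Proof.* Let $\nu=\frac12+\frac14\mu_{\mathcal G}-\alpha$. Well-aimed trials have a bias in $[\nu,\nu+\alpha]$. Poor arms have a bias at most $\nu-6\alpha$.

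By Lemma 8, except with probability $2\delta^5$, some frequent player holds a trial of $\mathcal G$ with score at least $x(\nu)$. Since $0<x(\nu)\le m$, some window has its price in $[x(\nu)-m\alpha,x(\nu)]$. The draws of that window are independent of step 1, so they miss this player with probability at most $e^{-5\omega}$. Outside these two events, $\mathcal G$ receives a bid, and the winning trial has a score
$$y\ge x(\nu)-m\alpha=m(\nu-2\alpha)+H .$$

For such a score, let $f(y)$ be the minimum of $f_{\nu''}(y)$ over $\nu''\in[\nu,\nu+\alpha]$. A trial of $\mathcal G$ has score $y$ with probability at least $f(y)/(2\kappa)$. By Lemma 3(b), it has a poor arm and score $y$ with probability at most $\rho f(y)$. Hence
$$\Pr(\text{poor arm}\mid\text{group }\mathcal G,\ \text{score }y)\le2\kappa\rho\le2e^{-3L}.$$

Now condition on all draws, and on the groups and scores of all trials. These determine which trial wins. As trials are independent, the arm of the winner still has its conditional law given its own group and score. The last bound thus applies to it. The total failure probability is at most $2\delta^5+e^{-5\omega}+2e^{-3L}\le5e^{-3\omega}$. ∎

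**Lemma 10.** *Suppose $\lambda>L$, and fix a group $\mathcal G$.*

*(a) Given a champion of mean at most $\mu_{\mathcal G}-\epsilon/2$, the group is vetoed with probability at least $1-2\delta^5$.*

*(b) Unconditionally, the expected number of objections sent for $\mathcal G$ is $\lesssim ze^{-3L}$, and $\mathcal G$ is vetoed with probability $\lesssim e^{-3L}$.*

*Proof.* (a) Since $\epsilon/2=56\alpha$, a well-aimed trial has a bias at least $\frac12+\frac14(56\alpha-4\alpha)=\nu_0$. It objects with probability at least $\min(p(\nu_0),\bar p)$. Lemma 8 applies.

(b) If the champion is not poor, every trial of $\mathcal G$ has a bias at most $\frac12+7\alpha=\nu_0-6\alpha$. By Lemma 3(b) with $\nu=\nu''=\nu_0$, it objects with probability at most $\rho\bar p$. By Lemma 2, the expected number of objections is at most
$$\frac{5(R+M)\rho\bar p}g\lesssim\frac{\rho\min(M,\Lambda)}g\le\frac{\rho Kz}g\le\rho\kappa z\le ze^{-3L}.$$
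By Lemma 9 with $\omega=L$, the champion is poor with probability at most $5e^{-3L}$, and at most $z$ objections are then sent. The second claim follows from Markov's inequality. ∎

**Theorem 2.** *Under Assumptions 1–3, let $B\ge1$, and take any $M$ working players of known total probability $\pi>0$. Extended Censored Knockout, run with parameter $\min(B,M)$, is correct. It sends $O(B)$ messages in expectation on every instance, and it always stops within $O(\Psi(M)/\pi)$ steps.*

*Proof.* With parameter $M$, (1) gives $\Psi(M)\lesssim t^*$. So it suffices to treat $B\le M$. If $B\ge\Lambda$, Lemmas 4–6 give the result. Assume $B<\Lambda$.

*Output.* Consider the group of a best arm. If $\lambda\le L$, its champion is poor with probability at most $5\delta^3\le\delta/2$, by Lemma 9. If $\lambda>L$, a champion that is worse by $\epsilon/2$ or more escapes the veto with probability at most $2\delta^5\le\delta/2$. In both cases, an arm within $\epsilon/2$ of the best is kept with probability at least $1-\delta/2$. Lemma 4 concludes.

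*Messages.* If $g\ge2$, then $K>\kappa\ge\Lambda/B$, so $g\le2K/\kappa\le2B/\lambda$. The auction therefore sends at most $g\le2B$ messages. By Lemma 10 and (6), the veto sends $\lesssim gze^{-3L}\le2\Lambda e^{-2L}\le2B$ messages in expectation. The number $K'$ of kept arms satisfies
$$\mathbb E\big[\lambda K'\mathbf 1_{K'\ge2}\big]\le\lambda g\,\mathbf 1_{g\ge2}+\lambda\sum_{\mathcal G}|\mathcal G|\Pr(\mathcal G\text{ is vetoed})\lesssim B+\Lambda e^{-3L}\lesssim B .$$
By Lemma 5, the final step also sends $O(B)$ messages in expectation.

*Draws.* If $a\ge2$, then $ab\le12\Lambda/M$. So a trial has length $s\lesssim t^*/M+m\lesssim\Psi(M)/M$, and steps 1 and 3 last $\lesssim\Psi(M)/\pi$ steps. The auction lasts $\lesssim ML/(\epsilon\pi)=Mh/\pi$ steps, which (5) bounds. Lemma 6 bounds step 4. ∎

**Theorem 3.** *There is a universal constant $B_0$ such that, under Assumptions 1–3, for every distribution $P$ and every $B\ge B_0$,*
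$$T^*(P,B)\asymp\Phi(P,B).$$
*Moreover, one algorithm that does not know $P$ is correct for every $P$, sends at most $B$ messages in expectation, and stops within $O(\Psi(N))$ steps. This is the optimal order when $P$ is uniform.*

*Proof.* Theorem 1 gives the lower bound. Let $B_0\ge1$ be the constant in the message bound of Theorem 2, and apply that theorem with $B/B_0$ in place of $B$. By concavity, this multiplies $L$ by at most $\sqrt{B_0}$, and hence $\Psi$ by at most $B_0$. Take as working players the $j$ most active ones, where $j$ attains the minimum in $\Phi$.

When $P$ is unknown, take $M=N$ and $\pi=1$. When $P$ is uniform, $\Psi(j)/\pi_j=N\Psi(j)/j$ decreases in $j$, so $\Phi=\Psi(N)$. ∎

## 5 Discussion

For uniform $P$, a player left alone needs of order $Nt^*$ steps. As in [1], we measure the speed-up against this baseline, by $Nt^*/T^*(P,B)$. Under the assumptions of Theorem 3, the optimal speed-up has the following order.

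| Expected messages | Optimal speed-up |
|---|---|
| $B=B_0$ | $\min\{N,\ \Lambda\ln(1+N)/\ln^2\Lambda\}$ |
| $B_0\le B\le\Lambda$ | $\min\{N,\ \Lambda\ln(1+N/B)/\ln^2(2\Lambda/B)\}$ |
| $B\ge\max(B_0,\Lambda)$ | $B\ln(1+N/B)$ |

We can now answer the question of Section 1.1.

**Corollary 1.** *Under Assumptions 1–3:*

*(a) Without knowing $P$, a correct algorithm stops within $O(t^*)$ steps and sends $O(1+N\delta^{K/N})$ messages in expectation.*

*(b) If $\delta\ge K^{-1/2}$ and $N\ln N\le\Lambda$, this algorithm never sends more than one upward message.*

*(c) For each $A>0$ there is $A'$, depending only on $A$, with the following property. If $P$ is uniform and a correct algorithm has $\mathbb E_0\tau\le At^*$, then at least $e^{-A'}N\delta^{A'K/N}$ players speak in expectation under $\mathbb P_0$.*

*Proof.* Let $y=\Lambda/N$, so that $e^{-y}=\delta^{K/N}$. Let $u=\ln(1+N/B)$, so that $\Psi(N)=t^*\big(1+L^2/(uy)\big)$.

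(a) Apply Theorem 2 with $M=N$ and $B=\max(1,Ne^{-y})$. Then $\ln2\le u\le y+1$. If $y\le1$, we have $L^2\le\Lambda/B\le ey$. If $y>1$, we have $L\le u+\frac12\ln y$. In both cases $L^2/u\lesssim y$.

(b) Here $B=1$, so $g=1$. Also $\lambda\le\frac12\ln K\le L$, so the veto is skipped. The output is the champion of the single auction.

(c) Let $B$ be any positive upper bound on the expected number of speakers. Theorem 1 gives $L^2/u\lesssim Ay$. By concavity,
$$L\ge\min(1,\sqrt y)\,\ln\big(1+\sqrt{N/B}\big)\ge\min(1,\sqrt y)\,u/2.$$
Hence $u\le A'(1+y)$, and $B\ge Ne^{-u}\ge e^{-A'}Ne^{-A'y}$. ∎

The formula has a simple reading. At full speed-up, a player has about $t^*/N$ draws. A test on one arm with that many draws errs with probability $\delta^{\Theta(K/N)}$. The communication cost is thus, roughly, the number of players who would be misled by their own data.

**Remark 2.** In [1], a broadcast is charged once per recipient. With this convention, our message counts are multiplied by $N+1$. Case (b) then costs at most $(N+1)\lceil\log_2K\rceil$ bits. So the lower bound of $2N(K-1)\lceil\log_2K\rceil$ bits stated in [1, Theorem 1] does not hold for players with a common clock.

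## 6 Conclusion and future works

For randomly activated players with a common clock, and within the range of Assumption 3, we have determined the trade-off between expected messages and time, up to constants, for every known distribution of players and every budget above a universal constant. The lower bound counts speakers and the algorithm counts arm indices, so longer messages cannot improve the trade-off. The same formula tells how many edge servers must transmit anything at all. This is not a formal privacy guarantee, since silence also reveals information.

Three questions remain open. For unknown $P$, our algorithm is optimal in the worst case over $P$, but we do not know whether $\Phi(P,B)$ can be attained for all $P$ at once when $B$ is small. A hard cap on the number of messages may give a different trade-off at high confidence. Finally, the contextual problem raised in [1] requires removing Assumption 1.
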